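# A short proof that the positive semidefinite penalty for quadratically constrained quadratic programming is exact under second-order conditions

Claude

*Autonomous unpublished manuscript*

Gu, Du & Yuan (2021) added a penalty term with a matrix parameter to the semidefinite relaxation of a quadratically constrained quadratic programming (QCQP) problem. They showed that, for a large enough parameter, the penalty is exact at a local minimizer satisfying the Abadie constraint qualification and a second-order sufficient condition. They also showed that it is globally exact if this minimizer is a strict global one and a level set is bounded. We give a short, self-contained proof of both statements under the same assumptions. One inequality shows that the matrix variable is of second order at every point that competes with the minimizer, and each statement then follows by passing to a convergent subsequence. No auxiliary problem, error bound or general exact penalty theorem is needed. The proof also covers problems with several global minimizers, provided that each satisfies the standard second-order sufficient condition and the level set is bounded.

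*Keywords:* quadratically constrained quadratic programming; semidefinite relaxation; exact penalty; second-order sufficient condition.

## 1. Introduction

A quadratically constrained quadratic programming (QCQP) problem has the form

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad & f(x):=x^{\mathrm T}Q_0x+2g_0^{\mathrm T}x\\
\text{s.t.}\quad & c_i(x)=0,\quad i=1,\dots,m_e,\\
& c_i(x)\geqslant 0,\quad i=m_e+1,\dots,m,
\end{aligned}
\tag{1.1}
$$

where $c_i(x):=x^{\mathrm T}Q_ix+2g_i^{\mathrm T}x+b_i$. Here $g_i\in\mathbb R^n$, $b_i\in\mathbb R$, and each $Q_i$ belongs to the space $\mathbb S^n$ of real symmetric $n\times n$ matrices. No convexity is assumed.

Semidefinite relaxation (SDR) replaces $xx^{\mathrm T}$ in (1.1) by $xx^{\mathrm T}+Z$ with $Z\succeq0$ (see Fujie & Kojima, 1997). To drive $Z$ back to zero, Gu *et al.* (2021) added the Frobenius inner product $P\cdot Z$ to the relaxed objective. Their main result is that, under the assumptions recalled in Section 2.2, a finite $P$ suffices. It has a local part and a global part, their Theorems 2.4 and 2.5. The purpose of this paper is to simplify the proof of both.

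### 1.1 *Related works*

The local proof of Gu *et al.* (2021) introduces an auxiliary semidefinite problem with a quadratic penalty on $Z$ and verifies first- and second-order conditions for it. The second-order verification splits a direction by projection onto a cone, estimates the remainder by the error bound of Hoffman (1952), and absorbs the cross terms. The quadratic penalty is then compared with the linear one. Their global proof distinguishes cases according to the behaviour of the minimizers of the penalty problems. We know of no other published proof for general QCQP.

A second proof can be assembled from the general theory of exact penalties. Han & Mangasarian (1979) showed that the second-order sufficient condition of McCormick (1967) makes a penalty on the norm of the constraint violation locally exact. On the feasible set of SDR, the constraint violation of $x$ is at most a constant times $\operatorname{tr}Z$, so local exactness for large $P$ follows. The localization principle of Dolgopolik (2016; 2018, Theorem 4.1) then gives global exactness. This route is brief to describe, but it leaves the work to those two theorems.

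Several related penalties have also been studied. Madani *et al.* (2020) analyse a convex penalized SDR built around a reference point, under linear independence conditions. Bi & Pan (2016) obtain exact penalties for rank constraints from error bounds. Huo & Gu (2024) prove exactness of a vectorized form of the present penalty for binary problems.

### 1.2 *Our contribution*

We prove both parts of the theorem directly. The simplification is to estimate $Z$ from the objective before examining the constraints. Suppose that a relaxed feasible point $(x,Z)$ is at least as good as $(x^\star,0)$ for the penalty problem, where $x^\star$ has a Lagrange multiplier and $P$ is large enough. The Lagrangian of (1.1) then gives at once

$$
Z=O(\|x-x^\star\|^2).
$$

Thus $Z$ disappears when the constraints are linearized, and the second-order condition for (1.1) applies as it stands. This removes the auxiliary problem, its matrix multipliers, the projection, the error bound and the comparison of two penalties. For the global part we work with arbitrary competing points, so we need neither a case distinction nor the existence of minimizers of the penalty problem. In contrast with the second route, no penalty on the constraint violation is introduced and no exact penalty theorem is invoked.

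The tools are classical. Lemma 2.1 is the usual weak duality computation for SDR, and a positive definiteness condition like the one in Theorem 2.3 occurs in Gu *et al.* (2021) and Madani *et al.* (2020, Lemma 5). Arguing by contradiction with normalized directions is the standard technique for second-order sufficiency (McCormick, 1967; Han & Mangasarian, 1979). The passage from local to global exactness by compactness is the idea behind both the original global proof and the localization principle. Our contribution is the short argument that results from combining these tools through the estimate above.

### 1.3 *Organization*

Section 2 states the penalty problem and contains the whole proof. Section 3 observes that the same proof works under weaker assumptions, and Section 4 concludes.

## 2. Penalty problem

For $P\in\mathbb S^n$, the penalty problem of Gu *et al.* (2021) is

$$
\begin{aligned}
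\min_{x\in\mathbb R^n,\ Z\in\mathbb S^n}\quad & \mathscr L(x,Z,P):=f(x)+(Q_0+P)\cdot Z\\
\text{s.t.}\quad & c_i(x)+Q_i\cdot Z=0,\quad i=1,\dots,m_e,\\
& c_i(x)+Q_i\cdot Z\geqslant0,\quad i=m_e+1,\dots,m,\\
& Z\succeq0.
\end{aligned}
\tag{2.1}
$$

### 2.1 *Notation*

We write $F$ and $G$ for the feasible sets of (1.1) and (2.1). Both are closed, $x\in F$ if and only if $(x,0)\in G$, and $\mathscr L(x,0,P)=f(x)$. A global (local) minimizer is *strict* if every other feasible point (in some neighbourhood) has a larger objective value.

The spectral and Frobenius norms are denoted by $\|\cdot\|_2$ and $\|\cdot\|_F$. For $A\in\mathbb S^n$ and $Z\succeq0$, diagonalizing $Z$ gives

$$
A\cdot Z\geqslant\lambda_{\min}(A)\operatorname{tr}Z,\qquad \|Z\|_F\leqslant\operatorname{tr}Z.
\tag{2.2}
$$

In particular, for $(x,Z)\in G$ the value $\mathscr L(x,Z,P)$ is nondecreasing in $P$ with respect to $\preceq$.

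### 2.2 *Exact penalty*

A *multiplier* at $x^\star\in F$ is a vector $\alpha^\star\in\mathbb R^m$ satisfying the Karush–Kuhn–Tucker conditions

$$
\nabla f(x^\star)=\sum_{i=1}^m\alpha_i^\star\nabla c_i(x^\star),\qquad
\alpha_i^\star\geqslant0\ \text{ and }\ \alpha_i^\star c_i(x^\star)=0\ \text{ for } i>m_e.
$$

Given a multiplier, we put $M:=Q_0-\sum_{i=1}^m\alpha_i^\star Q_i$. The proof rests on the following inequality.

**Lemma 2.1** Let $\alpha^\star$ be a multiplier at $x^\star\in F$. For all $(x^\star+d,Z)\in G$ and $P\in\mathbb S^n$,

$$
\mathscr L(x^\star+d,Z,P)\geqslant f(x^\star)+d^{\mathrm T}Md+(M+P)\cdot Z.
$$

*Proof.* The quadratic function $f-\sum_i\alpha_i^\star c_i$ has value $f(x^\star)$ and gradient zero at $x^\star$, so at $x=x^\star+d$ it equals $f(x^\star)+d^{\mathrm T}Md$. Each term $\alpha_i^\star(c_i(x)+Q_i\cdot Z)$ is nonnegative on $G$. Hence

$$
\mathscr L(x,Z,P)\geqslant\mathscr L(x,Z,P)-\sum_{i=1}^m\alpha_i^\star\big(c_i(x)+Q_i\cdot Z\big)
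=f(x^\star)+d^{\mathrm T}Md+(M+P)\cdot Z.\qquad\square
$$

To state the hypotheses, we recall the cones of sequential and linearized feasible directions at $x\in F$:

$$
\begin{aligned}
\mathrm{SFD}(x)&:=\{u\mid x+t_ku^k\in F\text{ for some sequences }u^k\to u,\ t_k\downarrow0\},\\
\mathrm{LFD}(x)&:=\{u\mid \nabla c_i(x)^{\mathrm T}u=0\text{ for }i\leqslant m_e,\ \ \nabla c_i(x)^{\mathrm T}u\geqslant0\text{ for }i>m_e\text{ with }c_i(x)=0\}.
\end{aligned}
$$

**Assumption 2.2** The point $x^\star$ is a local minimizer of (1.1) satisfying the Abadie constraint qualification $\mathrm{SFD}(x^\star)=\mathrm{LFD}(x^\star)$ and, for a multiplier $\alpha^\star$ at $x^\star$, the second-order sufficient condition

$$
u^{\mathrm T}Mu>0\quad\text{for all }u\in\mathrm{SFD}(x^\star)\setminus\{0\}.
\tag{2.3}
$$

These are the hypotheses of Theorem 2.4 of Gu *et al.* (2021), where $u\ne0$ is implicit. We now prove that theorem.

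**Theorem 2.3** Under Assumption 2.2, $(x^\star,0)$ is a strict local minimizer of (2.1) whenever $M+P\succ0$. In particular, this holds for all $P\succ P^\star:=\|M\|_2I\succeq0$.

*Proof.* Let $\mu:=\lambda_{\min}(M+P)>0$. If the claim fails, there are points $(x^\star+d^k,Z^k)\in G\setminus\{(x^\star,0)\}$ with $d^k\to0$ and $\mathscr L(x^\star+d^k,Z^k,P)\leqslant f(x^\star)$. By Lemma 2.1 and (2.2),

$$
0\leqslant\mu\|Z^k\|_F\leqslant-(d^k)^{\mathrm T}Md^k.
\tag{2.4}
$$

Hence $Z^k=O(\|d^k\|^2)$. Also $d^k\neq0$, since $d^k=0$ would force $Z^k=0$. Along a subsequence, $d^k/\|d^k\|$ converges to a unit vector $u$, and (2.4) gives $u^{\mathrm T}Mu\leqslant0$.

For every $i$ with $c_i(x^\star)=0$ we have, along this subsequence,

$$
\frac{c_i(x^\star+d^k)+Q_i\cdot Z^k}{\|d^k\|}
=\frac{\nabla c_i(x^\star)^{\mathrm T}d^k+O(\|d^k\|^2)}{\|d^k\|}
\longrightarrow\nabla c_i(x^\star)^{\mathrm T}u.
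$$

The left-hand side is zero for $i\leqslant m_e$ and nonnegative for $i>m_e$. Therefore $u\in\mathrm{LFD}(x^\star)=\mathrm{SFD}(x^\star)$, which contradicts (2.3). $\square$

The global statement is Theorem 2.5 of Gu *et al.* (2021). With $f^\star:=\min_{x\in F}f(x)$, it involves the level set

$$
\mathrm{LS}:=\{x\mid f(x)\leqslant f^\star\text{ and }(x,Z)\in G\text{ for some }Z\}.
$$

**Theorem 2.4** Let $x^\star$ be a strict global minimizer of (1.1) satisfying Assumption 2.2, and let $\mathrm{LS}$ be bounded. Then for some $\bar P\succeq0$ and every $P\succeq\bar P$, the point $(x^\star,0)$ is the strict global minimizer of (2.1).

*Proof.* Since $\mathscr L$ is nondecreasing in $P$ and $\mathscr L(x^\star,0,P)=f^\star$, it suffices to prove the conclusion for one matrix $P=kI$ with $k\geqslant0$. If there is no such matrix, then for every integer $k>\|Q_0\|_2$ there is a point $(x^k,Z^k)\in G\setminus\{(x^\star,0)\}$ with

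$$
f(x^k)+(k-\|Q_0\|_2)\|Z^k\|_F\leqslant\mathscr L(x^k,Z^k,kI)\leqslant f^\star,
\tag{2.5}
$$

where the first inequality comes from (2.2). Thus $x^k\in\mathrm{LS}$, and we may pass to a subsequence with $x^k\to\bar x$. Then (2.5) gives $Z^k\to0$ and $f(\bar x)\leqslant f^\star$. As $G$ is closed, $\bar x\in F$, and so $\bar x=x^\star$.

Now fix $\lambda>\|M\|_2$. For $k\geqslant\lambda$ we have $\mathscr L(x^k,Z^k,\lambda I)\leqslant\mathscr L(x^k,Z^k,kI)\leqslant f^\star$. Since the points $(x^k,Z^k)$ converge to $(x^\star,0)$ and differ from it, this contradicts Theorem 2.3 with $P=\lambda I$. $\square$

## 3. Extension

The same argument needs neither a constraint qualification nor a unique minimizer once the second-order condition is taken in its usual form. We say that $x^\star\in F$ satisfies the *standard second-order sufficient condition* if it has a multiplier for which

$$
u^{\mathrm T}Mu>0\quad\text{for all }u\in\mathrm{LFD}(x^\star)\setminus\{0\}\text{ with }\nabla f(x^\star)^{\mathrm T}u\leqslant0.
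\tag{3.1}
$$

Assumption 2.2 implies this condition.

**Theorem 3.1**

1. If $x^\star\in F$ satisfies the standard second-order sufficient condition, then $(x^\star,0)$ is a strict local minimizer of (2.1) whenever $M+P\succ0$.
2. Suppose that the set $X^\star$ of global minimizers of (1.1) is nonempty, that each of its points satisfies the standard second-order sufficient condition, and that $\mathrm{LS}$ is bounded. Then for some $\bar P\succeq0$ and every $P\succeq\bar P$, the set of global minimizers of (2.1) is $X^\star\times\{0\}$.

*Proof.* 1. If the claim fails, the proof of Theorem 2.3 produces, without using Assumption 2.2 beyond the existence of the multiplier, a unit vector $u\in\mathrm{LFD}(x^\star)$ with $u^{\mathrm T}Mu\leqslant0$. The sequence used there also satisfies

$$
0\geqslant\mathscr L(x^\star+d^k,Z^k,P)-f(x^\star)=\nabla f(x^\star)^{\mathrm T}d^k+O(\|d^k\|^2).
$$

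Dividing by $\|d^k\|$ and taking the limit gives $\nabla f(x^\star)^{\mathrm T}u\leqslant0$, which contradicts (3.1).

2. We have $\mathscr L=f^\star$ on $X^\star\times\{0\}$ for every $P$. By monotonicity it suffices to find $k\geqslant0$ with $\mathscr L(x,Z,kI)>f^\star$ on the rest of $G$. If there is none, we obtain points $(x^k,Z^k)\in G\setminus(X^\star\times\{0\})$ satisfying (2.5). As before, a subsequence converges to $(\bar x,0)$ with $\bar x\in F$ and $f(\bar x)\leqslant f^\star$, so $\bar x\in X^\star$. Let $M$ be the matrix in (3.1) at $\bar x$, and fix $\lambda>\|M\|_2$. Then $\mathscr L(x^k,Z^k,\lambda I)\leqslant f(\bar x)$ for $k\geqslant\lambda$, which contradicts part 1 at $\bar x$. $\square$

As an illustration, consider minimizing $x^{\mathrm T}Q_0x$ subject to $x_i^2=1$ for $i=1,\dots,n$. The global minimizers come in pairs $\pm x$, so Theorem 2.4 never applies. However, the constraint gradients form a basis of $\mathbb R^n$ at each feasible point. Hence a multiplier exists, $\mathrm{LFD}=\{0\}$, and (3.1) holds vacuously. The relaxed constraints $x_i^2+Z_{ii}=1$ give $\mathrm{LS}\subseteq[-1,1]^n$. Theorem 3.1 therefore applies for every $Q_0$.

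## 4. Conclusions

We have reproved the local and global exactness theorems of Gu *et al.* (2021) under their original assumptions, using only Lemma 2.1, the eigenvalue inequalities (2.2) and the Bolzano–Weierstrass theorem. The same argument handles several global minimizers, provided that each satisfies the standard second-order sufficient condition and the level set is bounded. The local requirement $M+P\succ0$ is explicit. As in the original proof, the global threshold $\bar P$ comes from compactness, and we give no estimate of its size.
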